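\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,indentfirst}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\def\Var{{\rm Var}}
\def\Cov{{\rm Cov}}
\def\E{{\bf E}}
\def\IZ{{\bf Z}}
\def\IR{{\bf R}}
\def\cL{{\cal L}}
\def\cE{{\cal E}}
\def\cD{{\cal D}}
\def\bH{\overline{H}}

\begin{document}

\begin{center}
\Large\bf
Limits to the Speed-Up from Non-Reversible

Local Moves in MCMC Tempering Algorithms
\end{center}

\centerline{(Claude. Autonomous unpublished manuscript)}

\section{Introduction}

Simulated and parallel tempering \cite{marinari,geyer} help Markov chain
Monte Carlo (MCMC) algorithms to cross between modes, by letting the state
travel through flattened versions of the target. Their efficiency is
commonly measured by the time taken for a round trip between hot and cold
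states. Reversible versions make this trip diffusively, which has prompted
many proposals to give the temperature a momentum in the manner of
\cite{DHN}; see e.g.\ \cite{okabe,sakai,syed,nishikawa}. Roberts and
Rosenthal \cite{RR} showed that, after optimal scaling, such a momentum
improves efficiency by only 42\%. Their analysis assumes a product target,
and that the state mixes immediately at each temperature.

Without immediate mixing, the local moves become the bottleneck. In $d$
dimensions they must change the log-density by an amount of order $d$, which
takes a diffusion of order $d^2$ coordinate updates. It is therefore natural
to give momentum to the local moves themselves \cite{TCV,FW,VL}. For the
mean-field Ising model at a fixed temperature, this can gain a power of $d$
\cite{TCV,BR}. For multicanonical sampling of the planar Ising model, the
simulations of \cite{VL} report gains of between two and about six. General
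theory leaves a wide gap. A standard lifting loses at most a factor of about
two \cite{GM}, and the usual bounds allow up to a square-root gain
\cite{CLP,EL}, which here would be a factor of $d$.

In this paper, we determine how large the speed-up can be in three settings.
First, for product targets with Gibbs updates, we find the exact limiting
speed-up from one momentum bit which biases those updates. If the momentum
simply pushes the log-density up or down, the speed-up is
$\pi^2/(\pi^2-6)\doteq2.55$ for Gaussian targets and $4$ for Laplace targets.
For bounded log-densities, a better bias gains a factor of order at least
$\sqrt d$.

Second, and this is our main result, we prove that such gains disappear once
the coordinates interact. For Ising and Potts models on lattices of any
dimension, a round trip through a fixed range of high temperatures needs of
order $d^2$ updates for \emph{every} tempering algorithm whose local moves
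have bounded range, have bounded rates at each site, and contain a fixed
amount of Gibbs-sampler noise. The temperature moves and the auxiliary
variables are otherwise arbitrary. Reversible tempering attains this order,
so within this class non-reversibility gains only a constant factor.

Third, for the Ising ring we find how the best constant depends on the range
$R$ of the moves. It is $e^{(2+o(1))R/\xi}$, where $\xi$ is the correlation
length at the cold end, at least until it reaches $\sqrt d$.

We begin (Section~\ref{sec-model}) by defining a sampler with momentum and
stating its limiting round-trip time (Theorem~\ref{prodthm}). We then
evaluate it (Section~\ref{sec-bias}) for particular biases. Next
(Section~\ref{sec-lattice}) we give the general lower bound
(Theorem~\ref{latticethm}) and the dependence on the range
(Theorem~\ref{ringthm}). The proofs are in
Sections~\ref{sec-identities}--\ref{sec-proof2}.

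\section{A Tempering Sampler with Biased Local Moves}
\label{sec-model}

Let $\pi_\beta(dx)\propto e^{\beta H(x)}dx$, where $x=(x_1,\ldots,x_d)$.
Write $\E_\beta$, $\Var_\beta$, $\Cov_\beta$ and $\|\cdot\|_p$ for moments
and norms under $\pi_\beta$. Put $\bH=H/d$ and
$m(\beta)=\lim_{d\to\infty}\E_\beta\bH$, which is strictly increasing in all
of our settings. Fix $0<\beta_-<\beta_+$. Call $x$ \emph{hot} if
$\bH(x)\le m(\beta_-)$, and \emph{cold} if $\bH(x)\ge m(\beta_+)$.

A \emph{tempering process} is a stationary Markov jump process with states
$(\beta,z,x)$, whose stationary law has the form
$\nu(d\beta,dz)\,\pi_\beta(dx)$. The auxiliary variable $z$ lies in any
standard Borel space. The total jump rate is bounded, but the bound may
depend on $d$ in any way. Write $\E$ for stationary expectation, $\cL$ for
the generator, and $\cE(g)=-\E[g\,\cL g]$. Thus $\cE(g)$ is half the expected
sum of the squared jumps of $g$ in unit time.

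Let $\tau$ be the expected number of passages from the hot set to the cold
set per unit time, and let $T=1/\tau$ be the \emph{round-trip time}. We count
passages of the state $x$, and not of the label $\beta$, because temperature
moves may be arbitrarily frequent. One unit of time will always contain of
order $d$ coordinate updates.

Let $P_i(x,dy)$ be the Gibbs update of coordinate $i$ under $\pi_\beta$, and
put
$$
\cD_\beta(g)={1\over2}\sum_i\E_\beta\int[g(y)-g(x)]^2\,P_i(x,dy)
=\sum_i\E_\beta\Var_\beta(g\mid x_{-i})\,.
$$
We will use the Poincar\'e inequality
\begin{equation}\label{poincare}
\Var_\beta(g)\ \le\ C_P\,\cD_\beta(g)\,,
\end{equation}
with $C_P$ independent of $d$. For product targets it holds with $C_P=1$, by
the Efron--Stein inequality \cite{ES}.

Now let $J\subset(0,\infty)$ be a compact interval with $[\beta_-,\beta_+]$
in its interior, and let $w$ be a smooth positive density on $J$. A
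\emph{bias} is a family of functions $s_i(x,y)=-s_i(y,x)\in[-1,1]$, possibly
depending on $\beta$. Put $F(x)=\sum_i\int s_i(x,y)P_i(x,dy)$, and fix
$\gamma\ge0$. The \emph{momentum sampler} has auxiliary variable
$v\in\{-1,1\}$, and three kinds of move:
\begin{itemize}
\item[(a)] for each $i$, the state $x$ jumps to $y$ at rate
$[1+v\,s_i(x,y)]\,P_i(x,dy)$;
\item[(b)] $v$ changes sign at rate $|F|-vF+\gamma d$;
\item[(c)] at rate $d$, $\beta$ is redrawn from the density proportional to
$w(\beta)\pi_\beta(x)$.
\end{itemize}
Moves (a) and (b) are the lifting of \cite{TCV}, with $\gamma=0$ giving the
fewest reversals. Move (c) is the temperature update of \cite{CS}. When the
bias is zero, $v$ plays no role and we have the \emph{reversible sampler}. In
all cases there are on average $d$ coordinate updates per unit time. We do
not charge for computing $F$.

Define $\kappa=2|F|+2\gamma d$, and
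$$
Lg=\sum_i\int[g(y)-g(x)]P_i(x,dy)\,,\qquad
Sg=\sum_i\int s_i(x,y)[g(y)-g(x)]P_i(x,dy)\,.
$$
Then for bounded functions $g$ and $k$ of $x$,
\begin{equation}\label{generator}
\cL(g+vk)\ =\ Lg+(Sk+2Fk)+v\,(Sg+Lk-\kappa k)\,.
\end{equation}
Since $P_i$ is reversible and $s_i$ is antisymmetric,
\begin{equation}\label{parts}
\E_\beta[Sk+2Fk]=0\,,\qquad\hbox{and in particular}\qquad\E_\beta F=0\,.
\end{equation}
Hence (a) and (b) together preserve the law
$w(\beta)\,d\beta\,\pi_\beta(dx)$ with $v$ independent and uniform, and so
does (c). Started from this law, the momentum sampler is a tempering process.

We first consider \emph{product targets}, as in \cite{atchade,RR}. Here
$H(x)=\sum_ie(x_i)$, where $e=\log f$ for a density $f$ on a Euclidean space
or a finite set, restricted to $\{f>0\}$. We assume that $e$ is not a.e.\
constant, and that $\int f^\beta<\infty$ on a neighbourhood of $J$. Let
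$f_\beta\propto f^\beta$ and $I(\beta)=\Var_\beta(e)=m'(\beta)$. We use a
bias $s_i(x,y)=s(x_i,y_i)$ for a fixed antisymmetric function $s$, so that
$$
F(x)=\sum_iu_\beta(x_i)\,,\qquad\hbox{where}\qquad
u_\beta(a)=\int s(a,a')f_\beta(a')\,da'\,.
$$
The following result is proved in Section~\ref{sec-proof1}.

\begin{theorem}\label{prodthm}
Consider the momentum sampler for a product target as above, and suppose that
$\Var_\beta(u_\beta)+\gamma>0$ for all $\beta\in J$. Then
$$
\lim_{d\to\infty}{T\over d}
=\int_{\beta_-}^{\beta_+}{r(\beta)\over w(\beta)}\,d\beta\,,
\qquad\hbox{where}\qquad
r(\beta)=I(\beta)-{\Cov_\beta(e,u_\beta)^2\over\Var_\beta(u_\beta)+\gamma/2}\,.
$$
\end{theorem}

For the reversible sampler we may take $\gamma>0$, and find $r=I$. When
$\gamma=0$, we find $r=(1-\rho^2)I$, where $\rho=\rho(\beta)$ is the
correlation of $e$ and $u_\beta$. So the momentum reduces the integrand by
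exactly the factor by which the control variate $u_\beta$ would reduce the
variance of $e$.

It is instructive to compare this with the double-birth-death chain of
\cite[Theorem~1]{RR}, which has mean squared step $A+B$, drift $A-B$,
reversal probability $C$, and volatility $(A+B)+(A-B)^2/C$. Per coordinate
update, our $H$ has mean squared step $2I$ and drift
$\delta=-2\,\Cov_\beta(e,u_\beta)$, and the number of reversals is
$\gamma+O(d^{-1/2})$. The time in Theorem~\ref{prodthm} is that of a
diffusion for $H$ whose volatility per update is
$$
{2I^2\over r}\ =\ 2I+{\delta^2\over\gamma+2(1-\rho^2)\Var_\beta(u_\beta)}\,.
$$
This is the same formula with an extra term in the denominator. Unless
$\rho^2=1$, that term keeps the speed-up bounded however rare the reversals
are.

\section{Choosing the Bias for Product Targets}
\label{sec-bias}

The most obvious bias allows only those moves which change the log-density in
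the direction $v$, as in \cite{FW,VL}. By the \emph{speed-up} we mean the
limit as $d\to\infty$ of the reversible sampler's round-trip time divided by
that of the momentum sampler.

\begin{corollary}\label{signcor}
For a product target, take $s(a,a')={\rm sign}(e(a')-e(a))$ and $\gamma=0$.
Then for every $w$ and $\beta_\pm$, the speed-up is:
\hfil\break(i) $\pi^2/(\pi^2-6)\doteq2.55$, if $f$ is a Gaussian density on
$\IR$;
\hfil\break(ii) $4$, if $f$ is a Laplace density on $\IR$;
\hfil\break(iii) a number tending to $\pi/(\pi-3)\doteq22.2$ as $p\to\infty$,
if $f$ is a Gaussian density on $\IR^p$.
\end{corollary}

\begin{proof}
In each case $e$ has a continuous distribution, so $u_\beta$ is uniform on
$[-1,1]$. Also $\Cov_\beta(e,u_\beta)=-{1\over2}\E_\beta|e-e'|$, where $e'$
is an independent copy of $e$. Hence $\rho^2=3(\E_\beta|e-e'|)^2/(4I)$.
Changing $\beta$ changes the law of $e$ by an affine map, so $\rho$ is
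constant, and the speed-up is $1/(1-\rho^2)$.

In (i), $e$ is an affine function of $Z^2$ with $Z$ standard normal. Here
$\Var(Z^2)=2$ and $\E|Z^2-Z'^2|=\E|Z-Z'|\,\E|Z+Z'|=4/\pi$, so
$\rho^2=6/\pi^2$. In (ii), $e$ is an affine function of an exponential
variable, so $\rho^2=3/4$. In (iii), the central limit theorem and uniform
integrability give $\rho^2\to3(\E|Z-Z'|)^2/4=3/\pi$.
\end{proof}

A gentler bias can do much better, since it can make $\rho^2=1$.

\begin{corollary}\label{linearcor}
For a product target with $e$ bounded, take $\gamma=0$ and
$s(a,a')=[e(a')-e(a)]/c$, where $c=\sup e-\inf e$. Then $T=O(\sqrt d)$.
\end{corollary}

\begin{proof}
Here $H+cF=d\,m(\beta)$ does not depend on $x$. Apply
Proposition~\ref{upperprop} below with $t=-c$; its hypotheses are checked at
the start of Section~\ref{sec-proof1}.
\end{proof}

The bias in Corollary~\ref{linearcor} carries $\pi_\beta$ exactly along the
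tempering path, like the perfect escorting flows of \cite{VJ}. We show next
that interactions prevent any bias of bounded range from doing this.

\section{Application to Interacting Targets}
\label{sec-lattice}

Let the coordinates be spins in a finite set, indexed by the torus
$(\IZ/n\IZ)^k$, so that $d=n^k$. Let $H(x)=\sum_ie(\sigma_ix)$, where
$\sigma_i$ is translation by $i$, and $e$ is a fixed \emph{local} function,
i.e.\ one depending on finitely many spins. Put
$$
\lambda_n(\beta)\ =\ n^{-k}\log\sum_xe^{\beta H(x)}\,.
$$
For a product target, $\lambda_n$ does not depend on $n$. We call the model
\emph{interacting} if there are arbitrarily large $n,n'$ for which the
functions $\lambda_n$ and $\lambda_{n'}$ differ. The zero-field ferromagnetic
Ising and $q$-state Potts models are interacting for every $k\ge1$. Indeed,
they have $q$ ground states ($q=2$ for Ising), so the asymptote of
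$\lambda_n$ as $\beta\to\infty$ has intercept $n^{-k}\log q$.

We use two standard high-temperature facts. There is $\beta_0>0$, depending
only on the model, such that:
\begin{itemize}
\item[(H1)] inequality \eqref{poincare} holds uniformly in
$\beta\in[0,\beta_0]$ and $n$ (by path coupling; see
\cite[Chapters~13--15]{LP});
\item[(H2)] for every local $\phi$, the functions $\beta\mapsto\E_\beta\phi$
extend analytically to the complex disc $|\beta|<2\beta_0$, where they
converge to a limit $\E^\infty_\beta\phi$, uniformly and exponentially fast
in $n$ (by the cluster expansion; see \cite[Chapters~5--6]{FV}).
\end{itemize}

Let $Q_i=i+\{0,\ldots,R\}^k$, and let $x^{i,\omega}$ be $x$ with the spins in
$Q_i$ replaced by the pattern $\omega$. We say that a tempering process has
\emph{range $R$} if, for functions $g$ of $x$ alone,
\begin{equation}\label{range}
\cL g(\beta,z,x)=\sum_i\sum_\omega c_i(\beta,z;x_{Q_i},\omega)\,
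[g(x^{i,\omega})-g(x)]\,,
\end{equation}
for some rates $c_i\ge0$ with $\sum_\omega c_i\le2$. (The number 2 only fixes
the unit of time.) For $0<\epsilon\le1$, we say that it is
\emph{$\epsilon$-noisy} if for all bounded $g$,
\begin{equation}\label{noisy}
\cE(g)\ \ge\ \epsilon\int\cD_\beta\big(g(\beta,z,\cdot)\big)\,\nu(d\beta,dz)\,.
\end{equation}

Condition \eqref{noisy} holds if each site receives ordinary Gibbs updates at
rate $\epsilon$, whatever else the algorithm does. It also holds with
$\epsilon=1$ for every momentum sampler, because the bias cancels from $\cE$.
Condition \eqref{range} places no restriction on the moves of $(\beta,z)$,
which may depend on all of $x$. Nor is $\nu$ restricted, so any ladder and
any weights are allowed. The variable $z$ could hold a momentum for the
temperature and another for every site. It could also hold all the other
replicas of a parallel tempering algorithm, with alternating even and odd
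swap rounds at Poisson times, in which case $T$ is the round-trip time of one
replica.

\begin{theorem}\label{latticethm}
Consider an interacting model, with $0<\beta_-<\beta_+<\beta_0$. For every
$R$ there is $c_R>0$, depending only on $R$, $\beta_\pm$ and the model, such
that for all large $n$:
\hfil\break(i) every $\epsilon$-noisy tempering process of range $R$ has
$T\ge c_R\,\epsilon\,d$;
\hfil\break(ii) every tempering process of range $R$, noisy or not, has
$T\ge c_R\sqrt d$.
\hfil\break Moreover, the reversible sampler with $J\subset(0,\beta_0)$ has
$T=O(d)$.
\end{theorem}

So for fixed $R$ and $\epsilon$, the speed-up over the reversible sampler is
bounded as $d\to\infty$. Corollary~\ref{linearcor} shows that the assumption
of interaction cannot be dropped. Shrinking the cold set can only increase
$T$, so (i) and (ii) also hold for round trips to arbitrarily low
temperatures, although the matching upper bound need not.

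The proof constructs a \emph{thermometer}: a statistic which estimates
$\beta$, but whose mean is unchanged to first order by every move of range
$R$. For the Ising ring, where $k=1$ and $x_i=\pm1$ and
$H=\sum_ix_ix_{i+1}$, it is essentially the ratio of the empirical
correlations at distances $R+2$ and $R+1$. This leads to the following
result, valid at all finite temperatures.

\begin{theorem}\label{ringthm}
For the Ising ring with $0<\beta_-<\beta_+<\infty$, let $T_*(R)$ be the
infimum of $T$ over all $1$-noisy tempering processes of range $R$. Let
$\theta_+=\tanh\beta_+$ and $0<\eta<\min(\theta_+,1-\theta_+)$. There are
$c,C>0$, depending only on $\beta_\pm$ and $\eta$, such that for all large
$d$ and all $2\le R\le d/10$,
$$
c\,d\,(\theta_+-\eta)^{2R}\ \le\ T_*(R)\ \le\
C\,d\,(\theta_++\eta)^{2R}+C\sqrt d\,.
$$
The upper bound is achieved by a momentum sampler.
\end{theorem}

Write $\xi=-1/\log\theta_+$. If $K\to\infty$ with $K=o(\sqrt d)$, then the
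least range which achieves $T\le d/K$ is therefore
$(1+o(1))\,(\xi/2)\log K$. At this level of accuracy, one momentum bit is as
good as unlimited memory.

We note what these theorems leave out. Condition \eqref{range} excludes
cluster moves, and event-chain schemes which put all their updates on one
active site. It also excludes local rates which depend directly on global
statistics of $x$, so it does not literally cover the algorithm of \cite{VL}.
For $k\ge2$ we have no explicit estimate of $c_R$.

\section{Two Facts about Round Trips}
\label{sec-identities}

The first fact is a form of the standard relation between committor functions
and transition rates \cite{MSV,GL}. We include the short proof.

\begin{lemma}\label{fluxlemma}
For any tempering process there is a function $h(\beta,z,x)\in[0,1]$, equal
to $1$ on hot states and $0$ on cold states, such that:
\hfil\break(i) $\E[h\,\cL g]=\tau$ for every bounded $g$ which is $0$ on hot
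states and $1$ on cold states;
\hfil\break(ii) $|\E[h\,\cL g]|\le2\tau\sup|g|$ for every bounded $g$;
\hfil\break(iii) $\cE(h)=\tau$.
\end{lemma}

\begin{proof}
Let $(X_t)_{t\in\IR}$ be the two-sided stationary process. Let $U_t=1$ if its
latest visit to a hot or cold state, up to and including time $t$, was to a
hot one, and let $U_t=0$ otherwise. Put $h(X_0)=\E[U_0\mid X_0]$. Writing
$\Delta$ for a jump, Dynkin's formula gives
$\E[h\,\cL g]=\E\sum_{0<t\le1}U_{t-}\,\Delta g(X_t)$. Now
$\Delta(Ug)=U_{t-}\Delta g+g(X_t)\Delta U$, and $U_tg(X_t)$ is stationary, so
$$
\E[h\,\cL g]\ =\ -\,\E\sum_{0<t\le1}g(X_t)\,\Delta U_t\,.
$$
The process $U$ falls at mean rate $\tau$, always at a cold state. By
stationarity it also rises at mean rate $\tau$, always at a hot state. This
gives (i) and (ii). Taking $g=1-h$ in (i) gives (iii).
\end{proof}

For the momentum sampler, write $h=h_0(\beta,x)+v\,h_1(\beta,x)$ and
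$\bar h(x)=\E[h_0\mid x]$. In the contribution of move (a) to $\cE(h)$, the
antisymmetric bias multiplies a symmetric squared jump, and so cancels.
Adding the contributions of (a), (b) and (c) gives
\begin{equation}\label{energy}
\tau\ =\ \E\,\cD_\beta(h_0)+\E\,\cD_\beta(h_1)+\E[\kappa h_1^2]
+d\,\E[(h_0-\bar h)^2]\,.
\end{equation}
The second fact supplies all of our upper bounds on $T$.

\begin{proposition}\label{upperprop}
Consider a momentum sampler. Suppose that $m$ is smooth with $m'>0$ on $J$,
and that uniformly on $J$ we have \eqref{poincare} and
\begin{equation}\label{moments}
\|\bH-m(\beta)\|_4=O(d^{-1/2})\,,\qquad\|F\|_4=O(d^{1/2})\,,\qquad
\cD_\beta(H)=O(d)\,.
\end{equation}
Let $J'\subseteq J$ be a closed interval with $[\beta_-,\beta_+]$ in its
interior, and let $t=t(\beta)$ be smooth on $J$. Then
$$
T\ \le\ (1+o(1))\int_{J'}
{C_P\Var_\beta(H-tF)+\gamma d\,t^2/2\over w(\beta)}\,d\beta\ +\ O(\sqrt d)\,.
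$$
The error terms depend on the bias only through the constants in
\eqref{moments}.
\end{proposition}

\begin{proof}
By Markov's inequality, if $\beta\in J$ and $\beta\le\min J'$, then $x$ is
hot with $\pi_\beta$-probability $1-O(d^{-2})$. If $\beta\ge\max J'$, then it
is cold with such a probability. Since
${d\over d\beta}\E_\beta\bar h=\Cov_\beta(\bar h,H)$, it follows that
$|\int_{J'}\Cov_\beta(\bar h,H)\,d\beta|=1-o(1)$. By the last term of
\eqref{energy}, and since $\Var_\beta(H)=O(d)$, replacing $\bar h$ by $h_0$
changes this integral by $O(\sqrt\tau)$. Thus
\begin{equation}\label{start}
1-o(1)\le\int_{J'}|\Cov_\beta(h_0,H-tF)|\,d\beta
+\Big|\int_{J'}t\,\E_\beta[h_0F]\,d\beta\Big|+O(\sqrt\tau)\,.
\end{equation}

To control the second integral, choose a bounded Lipschitz function $K$ with
$2K(m(\beta))=t(\beta)/w(\beta)$ on $J$, and put $k(x)=K(\bH(x))$. By
\eqref{generator},
$$
\cL(vk)={t\over w}F+\zeta+v(Lk-\kappa k)\,,\qquad\hbox{where}\quad
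\zeta=Sk+2F\,[k-K(m(\beta))]\,.
$$
By \eqref{parts}, $\E_\beta\zeta=0$. By \eqref{moments} we have
$\cD_\beta(k)=O(1/d)$, so $\|Sk\|_2^2\le2d\,\cD_\beta(k)=O(1)$, and then
H\"older's inequality gives $\|\zeta\|_2=O(1)$.

Given $\beta$, the function $\cL(vk)$ has mean zero and is bounded by $O(d)$.
Given $\beta\notin J'$, the function $h$ is constant with probability
$1-O(d^{-2})$. So those $\beta$ contribute $o(1)$ to $\E[h\,\cL(vk)]$, and
Lemma~\ref{fluxlemma}(ii) gives
$$
\int_{J'}\Big\{t\,\E_\beta[h_0F]
+w\,\E_\beta\big[h_0\zeta+h_1Lk-\kappa h_1k\big]\Big\}\,d\beta
\ =\ O(\tau)+o(1)\,.
$$
Now $|\E_\beta[h_0\zeta]|^2\le C_P\cD_\beta(h_0)\|\zeta\|_2^2$ and
$|\E_\beta[h_1Lk]|^2\le\cD_\beta(h_1)\cD_\beta(k)$. By \eqref{energy}, both
of these terms integrate to $O(\sqrt\tau)$. Hence \eqref{start} becomes
$$
1-o(1)\le\int_{J'}\Big\{|\Cov_\beta(h_0,H-tF)|
+w\,|\E_\beta[\kappa h_1k]|\Big\}\,d\beta+O(\sqrt\tau+\tau)\,.
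$$
By Cauchy--Schwarz, \eqref{poincare} and \eqref{energy}, this integral is at
most $\sqrt{\tau Z}$, where
$$
Z=\sqrt d+\int_{J'}\Big\{{C_P\Var_\beta(H-tF)\over w}
+w\,\E_\beta[\kappa k^2]\Big\}\,d\beta\,.
$$
Since $Z\to\infty$, we conclude that either $T\le1$ or $T\le(1+o(1))Z$.
Finally, \eqref{moments} gives
$w\,\E_\beta[\kappa k^2]=\gamma d\,t^2/(2w)+O(\sqrt d)$.
\end{proof}

\section{Proof of Theorem~\ref{prodthm}}
\label{sec-proof1}

Put $t(\beta)=\Cov_\beta(e,u_\beta)/[\Var_\beta(u_\beta)+\gamma/2]$. This is
smooth, and
\begin{equation}\label{rforms}
r\ =\ I-t\,\Cov_\beta(e,u_\beta)\ =\ \Var_\beta(e-tu_\beta)+\gamma t^2/2\,.
\end{equation}
All moments of $e$ are bounded on $J$, and $|u_\beta|\le1$. Since $H$ and $F$
are sums of i.i.d.\ terms, \eqref{moments} holds. Applying
Proposition~\ref{upperprop} with $C_P=1$, and then shrinking $J'$, gives
$\limsup T/d\le\int_{\beta_-}^{\beta_+}r/w$.

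For the opposite inequality we apply Lemma~\ref{fluxlemma}(i) to a function
of $\bH$ plus a corrector, an idea familiar from non-gradient particle
systems \cite[Chapter~7]{KL}. We may assume that the open set
${\cal O}=\{\beta\in(\beta_-,\beta_+):r(\beta)>0\}$ is non-empty. On
${\cal O}$ let $\phi_\beta=(e-tu_\beta)/r$. By \eqref{rforms},
\begin{equation}\label{phifacts}
\Cov_\beta(\phi_\beta,e)=1\,,\qquad
\Cov_\beta(\phi_\beta,u_\beta)={\gamma t\over2r}\,,\qquad
\Var_\beta(\phi_\beta)+{\gamma t^2\over2r^2}={1\over r}\,.
\end{equation}
Let $G$ be a smooth function rising from $0$ to $1$, with $G'$ compactly
supported in ${\cal O}$. Expressions with a factor $G'$ are taken to be zero
outside ${\cal O}$. Define $g$ and $\psi$ by
$$
g(m(\beta))=G(\beta)\,,\qquad
\psi(m(\beta),a)=-\,G'(\beta)\,t(\beta)\,u_\beta(a)/r(\beta)\,,
$$
extending $g$ by $0$ and $1$, and $\psi$ by $0$. Both are bounded, with
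bounded derivatives of each order in the first argument. The function
$$
\Phi(x)\ =\ g(\bH)+{1\over d}\sum_j\psi(\bH,x_j)
$$
is $0$ on hot states and $1$ on cold states.

\begin{lemma}\label{taylorlemma}
Uniformly in $\beta\in J$, we have
$d\,\cD_\beta(\Phi)\to G'^2\,\Var_\beta(\phi_\beta)$ and
$\|S\Phi+\gamma tG'/r\|_4=O(d^{-1/2})$.
\end{lemma}

\begin{proof}
Let $x\sim\pi_\beta$, and let $y$ be obtained by replacing $x_i$ with an
independent $y_i\sim f_\beta$. Put $D=e(y_i)-e(x_i)$. By Taylor's theorem,
\begin{align*}
d\,[\Phi(y)-\Phi(x)]
&=\Big[g'(\bH)+{1\over d}\sum_j\partial_1\psi(\bH,x_j)\Big]D\\
&\qquad+\psi(\bH,y_i)-\psi(\bH,x_i)+O\big((1+D^2)/d\big)\,.
\end{align*}
Replace $\bH$ by $m=m(\beta)$, and then replace the average over $j$ by its
mean. These replacements are of size $O(d^{-1/2})$ in $L^8$, and $D$ is
bounded in $L^8$. So, up to $O(d^{-1/2})$ in $L^4$, the right side equals
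$\chi(y_i)-\chi(x_i)$, where
$$
\chi=\big[g'(m)+\E_\beta\,\partial_1\psi(m,\cdot)\big]\,e+\psi(m,\cdot)\,.
$$
Differentiating the identity $\E_\beta\,\psi(m(\beta),\cdot)=0$ gives
$I\,\E_\beta\partial_1\psi+\Cov_\beta(\psi,e)=0$. Therefore
$\Cov_\beta(\chi,e)=Ig'(m)=G'$. Now $\chi-G'\phi_\beta$ is a multiple of $e$,
and by \eqref{phifacts} it is uncorrelated with $e$. So $\chi=G'\phi_\beta$,
which proves the first claim.

It also shows that, up to $O(d^{-1/2})$ in $L^4$, the function $S\Phi$ is the
average over $i$ of the i.i.d.\ terms
$\int s(x_i,a)[\chi(a)-\chi(x_i)]f_\beta(a)\,da$. Their mean is
$-2\,\Cov_\beta(\chi,u_\beta)=-\gamma tG'/r$, which proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{prodthm}]
By Lemma~\ref{fluxlemma}(i) and \eqref{generator},
\begin{equation}\label{tauphi}
\tau=\E[h_0L\Phi]+\E[h_1S\Phi]
\le\big(\E\cD_\beta(h_0)\ \E\cD_\beta(\Phi)\big)^{1/2}+\E[h_1S\Phi]\,.
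\end{equation}
If $\gamma>0$, then $\kappa\ge2\gamma d$. So Cauchy--Schwarz and
\eqref{energy} give $\tau\le\E\cD_\beta(\Phi)+\E[(S\Phi)^2]/(2\gamma d)$. By
Lemma~\ref{taylorlemma} and \eqref{phifacts},
\begin{equation}\label{limsup}
\limsup_{d\to\infty}\ d\,\tau\ \le\ \int_{\cal O}w\,G'^2/r\,.
\end{equation}

Now suppose that $\gamma=0$. Then $\Var_\beta(u_\beta)$ is bounded below on
$J$. By the Berry--Esseen theorem, $\kappa=2|F|\to\infty$ in probability,
uniformly in $\beta$. In particular, for large $d$ the event $\{\kappa\ge2\}$
has $\pi_\beta$-probability at least $1/2$. Integrating the inequality
$(\E_\beta h_1)^2\le2h_1^2+2(h_1-\E_\beta h_1)^2$ over this event, and using
\eqref{poincare}, gives
$\E_\beta h_1^2\le2\,\E_\beta[\kappa h_1^2]+5\,\cD_\beta(h_1)$. Hence
$\E[(1+\kappa)h_1^2]\le5\tau$ by \eqref{energy}, and so
$$
|\E[h_1S\Phi]|\ \le\ \sqrt{5\tau}\ \big(\E(S\Phi)^4\big)^{1/4}
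\big(\E(1+\kappa)^{-2}\big)^{1/4}\ =\ \sqrt\tau\cdot o(d^{-1/2})\,.
$$
Inserting this in \eqref{tauphi} proves \eqref{limsup} in this case too.

Finally, take $G'$ proportional to $\vartheta r/w$, where $0\le\vartheta\le1$
is smooth with compact support in ${\cal O}$. Then the right side of
\eqref{limsup} is at most $1/\int\vartheta r/w$. Letting $\vartheta$ increase
to $1$ on ${\cal O}$ gives $\liminf T/d\ge\int_{\beta_-}^{\beta_+}r/w$.
\end{proof}

\section{Proofs of Theorems~\ref{latticethm} and~\ref{ringthm}}
\label{sec-proof2}

We first record a consequence of \eqref{poincare}. If changing one spin
changes $g$ by at most $b$, then applying \eqref{poincare} to $g$ and then to
$(g-\E_\beta g)^2$ gives
\begin{equation}\label{bdd}
\|g-\E_\beta g\|_4\ \le\ C\,b\sqrt d\,,
\end{equation}
where $C$ depends only on $C_P$.

Given local functions $\phi_0=e,\phi_1,\ldots,\phi_p$, let $M(x)\in\IR^{p+1}$
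have components $M_j=d^{-1}\sum_i\phi_j(\sigma_ix)$, so that $M_0=\bH$. Put
$$
\Delta^{i,\omega}(x)\ =\ d\,[M(x^{i,\omega})-M(x)]\,.
$$
In the next lemma, $\alpha\cdot M$ is the thermometer. Condition (iii) says
that it responds to the temperature, and condition (iv) says that it does not
respond to moves of range $R$.

\begin{lemma}\label{thermolemma}
Let $J_0\subset(\beta_-,\beta_+)$ be a compact interval of positive length,
on which \eqref{poincare} holds and $m$ is smooth with $m'>0$. Suppose there
are smooth functions $\mu,\alpha:J_0\to\IR^{p+1}$ with $\mu_0=m$, and numbers
$a\ge1$ and $b\ge R+1$, such that for all $\beta\in J_0$ and all $i,\omega$:
\hfil\break(i) $|M|\le b$ and $|\E_\beta M-\mu(\beta)|\le b/d$, and
$\Delta^{i,\omega}$ is bounded by $b$ and depends only on spins within
distance $b$ of $i$;
\hfil\break(ii) $\alpha$ and its first three derivatives are bounded by $a$,
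and $\mu$ and its first three derivatives are bounded by $b$;
\hfil\break(iii) $\alpha(\beta)\cdot\mu'(\beta)=1$;
\hfil\break(iv)
$\big|\E_\beta[\alpha(\beta)\cdot\Delta^{i,\omega}\mid x_{Q_i}]\big|\le ab/d$.
\hfil\break Then every tempering process of range $R$ has
$\tau\le Ca/\sqrt d$. If it is $\epsilon$-noisy, then
$\tau\le Ca^2/(\epsilon d)$. Here $C$ is a polynomial in $b$ which depends
only on the model, $J_0$ and $p$.
\end{lemma}

\begin{proof}
Throughout, $C$ denotes a quantity of the stated kind. Let $G$ be smooth,
equal to $0$ near the left end of $J_0$ and to $1$ near the right end. For
$y\in\IR^{p+1}$ with $y_0\in m(J_0)$, put $\hat\beta=m^{-1}(y_0)$ and
$$
\Psi(y)\ =\ G(\hat\beta)
+G'(\hat\beta)\,\alpha(\hat\beta)\cdot\big(y-\mu(\hat\beta)\big)\,.
$$
Extend $\Psi$ by $0$ for smaller $y_0$ and by $1$ for larger $y_0$. On
$\{|y|\le b\}$, its derivatives up to order three are bounded by $Ca$. By
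(iii), the terms containing $\nabla\hat\beta$ cancel at $y=\mu(\beta)$, so
\begin{equation}\label{gradient}
\nabla\Psi(\mu(\beta))\ =\ G'(\beta)\,\alpha(\beta)\,.
\end{equation}
The function $\Psi(M(x))$ is $0$ on hot states and $1$ on cold states. So
$\tau=\E[h\Gamma]$ by Lemma~\ref{fluxlemma}(i), where
$\Gamma=\cL[\Psi(M)]$. By \eqref{range} and Taylor's theorem,
\begin{equation}\label{drift}
|\Gamma-\nabla\Psi(M)\cdot V|\le Ca/d\,,\qquad\hbox{where}\quad
V={1\over d}\sum_{i,\omega}c_i\,\Delta^{i,\omega}\,.
\end{equation}
Here $|V|\le2b$, so $\tau\le\sup|\Gamma|\le Ca$. We may therefore assume that
$d$ exceeds any fixed multiple of $b$.

Fix $(\beta,z)$, so that $x$ has law $\pi_\beta$. Suppose first that
$\beta\in J_0$. Changing one spin changes $M$ and $V$ by at most $C/d$. By
\eqref{bdd} and (i), writing $\mu=\mu(\beta)$,
\begin{equation}\label{fluct}
\E_\beta|M-\mu|^2+\E_\beta|V-\E_\beta V|^2\ \le\ C/d\,.
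\end{equation}
Now
$$
\big|\nabla\Psi(M)\cdot V-\nabla\Psi(\mu)\cdot V
-(M-\mu)\cdot\nabla^2\Psi(\mu)V\big|\ \le\ Ca\,|M-\mu|^2\,.
$$
The rate $c_i$ depends on $x$ only through $x_{Q_i}$. So \eqref{gradient} and
(iv) show that the mean of $\nabla\Psi(\mu)\cdot V$ is at most $Ca/d$ in
absolute value. The same holds for the term containing $\nabla^2\Psi$: write
$V=\E_\beta V+(V-\E_\beta V)$, and use (i) for the first part and
\eqref{fluct} for the second. Also,
$|\Gamma-\nabla\Psi(\mu)\cdot V|\le Ca(|M-\mu|+1/d)$. Together with
\eqref{drift} and \eqref{fluct}, these give
\begin{equation}\label{inside}
|\E_\beta\Gamma|\le Ca/d\qquad\hbox{and}\qquad\Var_\beta(\Gamma)\le Ca^2/d\,.
\end{equation}

Suppose next that $\beta>\beta_1:=\max J_0$. A jump changes $\bH$ by at most
$b/d$. So for some fixed $\eta_0>0$, we have $\Gamma=0$ unless
$\bH\le m(\beta_1)-\eta_0$. The probability of this event decreases with
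$\beta$, since $d\pi_\beta/d\pi_{\beta_1}$ is increasing in $\bH$. At
$\beta_1$ it is at most $C/d$, by \eqref{fluct}. Hence
$\E_\beta|\Gamma|\le Ca/d$. The case $\beta<\min J_0$ is symmetric.

Since $0\le h\le1$, combining the cases gives
$$
\tau\ \le\ {Ca\over d}+{Ca\over\sqrt d}
\Big(\int_{\{\beta\in J_0\}}\Var_\beta\big(h(\beta,z,\cdot)\big)\,
\nu(d\beta,dz)\Big)^{1/2}\,.
$$
The integral is at most $1$, which gives the first claim. In the
$\epsilon$-noisy case it is at most $C_P\tau/\epsilon$, by \eqref{poincare},
\eqref{noisy} and Lemma~\ref{fluxlemma}(iii). Solving for $\tau$ gives the
second claim.
\end{proof}

It remains to find thermometers. For a general model this rests on the
following observation.

\begin{lemma}\label{flatlemma}
Let $\phi$ depend only on the spins in a cube of diameter $D$, and let
$W=\sum_i\phi(\sigma_ix)$. If $\Var_\beta(W)=o(d)$ as $n\to\infty$ for some
$\beta$, then there is a number $w_0$ such that $W\equiv w_0d$ on every torus
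with $n>2D$.
\end{lemma}

\begin{proof}
The change in $W$ caused by altering spin $0$ is the same local function on
every torus with $n>2D$. Suppose it is not identically zero. Every pattern on
a fixed finite set has probability bounded below, uniformly in $n$. So
$\E_\beta\Var_\beta(W\mid x_{-i})\ge c>0$ for all $i$ and all large $n$.
Choose at least $c'd$ sites, so far apart that no term of $H$ or $W$ involves
two of them. Given all the other spins, these spins are independent and $W$
is additive in them. Thus $\Var_\beta(W)\ge cc'd$, a contradiction.

Hence no change of one spin alters $W$, so $W$ is constant. Evaluating it at
a configuration with all spins equal shows that $W/d$ does not depend on $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{latticethm}]
By (H2), derivatives in $\beta$ commute with the limit $n\to\infty$, so
$m'(\beta)=\lim\Var_\beta(H)/d$ on $[0,\beta_0]$. If this vanished anywhere,
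then Lemma~\ref{flatlemma} would make $\lambda_n$ independent of $n$ for
large $n$. So $m'>0$. By (H1), (H2) and \eqref{bdd}, the bounds
\eqref{moments} hold with $F=0$. Proposition~\ref{upperprop} with $t=0$ then
gives $T=O(d)$ for the reversible sampler.

For the lower bounds, let $Q=Q_0$. Let $Q^+$ be a cube containing $Q$, the
support of $e$, and every translate of that support which meets $Q$. Let
$\phi_1,\ldots,\phi_p$ be the indicators of all the patterns on $Q^+$, and
put $\mu_j(\beta)=\E_\beta^\infty\phi_j$. For large $n$, the function
$\Delta^{0,\omega}$ is local and does not depend on $n$. Let
${\cal N}(\beta)\subseteq\IR^{p+1}$ be the span of the vectors
$$
N^{\omega',\omega}(\beta)
=\E^\infty_\beta\big[{\bf 1}\{x_Q=\omega'\}\,\Delta^{0,\omega}\big]\,,
$$
as $\omega'$ and $\omega$ range over the patterns on $Q$. We claim that
$\mu'(\beta)\in{\cal N}(\beta)$ for only finitely many
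$\beta\in[0,\beta_0]$.

Indeed, suppose that
$\mu'(\beta)=\sum c(\omega',\omega)N^{\omega',\omega}(\beta)$ for some real
coefficients $c$. Define
$$
g(x)=\sum_\omega\Big\{c(\omega,x_Q)\,e^{\beta[H(x^{0,\omega})-H(x)]}
-c(x_Q,\omega)\Big\}\,.
$$
This depends only on the spins in $Q^+$. It is the same function for all
$n>n_0:=2\,{\rm diam}(Q^+)$. On each such torus, a change of variables shows
that for every function $\Phi$,
\begin{equation}\label{adjoint}
\E_\beta\sum_\omega c(x_Q,\omega)\,[\Phi(x^{0,\omega})-\Phi(x)]
\ =\ \E_\beta[g\,\Phi]\,.
\end{equation}
Taking $\Phi=1$ gives $\E_\beta g=0$. Taking $\Phi=d\,M_j$ then gives
$\Cov_\beta(g,d\,M_j)\to\mu_j'(\beta)$. On the other hand, by translation
invariance, $\Cov_\beta(e,d\,M_j)=\Cov_\beta(H,M_j)$. This is the derivative
of $\E_\beta M_j$, so it also tends to $\mu_j'(\beta)$. Hence
$\Cov_\beta(e-g,d\,M_j)\to0$ for every $j$.

Now $e-g$ is a fixed linear combination of the $\phi_j$. So the sum
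$W=\sum_i(e-g)(\sigma_ix)$ satisfies
$\Var_\beta(W)/d=\Cov_\beta(e-g,W)\to0$. By Lemma~\ref{flatlemma},
$W\equiv w_0d$ for every $n>n_0$. Taking expectations, and recalling that
$\E_\beta g=0$ exactly on each such torus, we obtain
$$
\lambda_n'(\beta)\ =\ \E_\beta\,e\ =\ w_0\qquad\hbox{for all }n>n_0\,.
$$
Note that $n_0$ does not depend on $\beta$. Since the model is interacting,
we can fix $n,n'>n_0$ with $\lambda_n\not\equiv\lambda_{n'}$. The difference
$\lambda_n-\lambda_{n'}$ is real-analytic on $\IR$ and vanishes at $0$, so it
is not constant. Its derivative therefore has only finitely many zeros in
$[0,\beta_0]$, and our $\beta$ is one of them. This proves the claim.

The vectors $N^{\omega',\omega}$ are smooth in $\beta$. So we can choose an
interval $J_0\subset(\beta_-,\beta_+)$ which avoids the exceptional values,
and on which ${\cal N}(\beta)$ has constant dimension. There the orthogonal
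projection $\Pi(\beta)$ onto ${\cal N}(\beta)^\perp$ is smooth. Put
$\alpha=\Pi\mu'/|\Pi\mu'|^2$. Then $\alpha\cdot\mu'=1$ and
$\alpha\cdot N^{\omega',\omega}=0$. By (H2), and since each pattern on $Q$
has probability bounded below, the left side of Lemma~\ref{thermolemma}(iv)
is exponentially small in $n$. So is $|\E_\beta M-\mu|$. Thus
Lemma~\ref{thermolemma} applies with $a$ and $b$ independent of $n$, which
proves (i) and (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ringthm}]
Let $\theta=\tanh\beta$, and put
$$
G_j=\sum_ix_ix_{i+j}\qquad\hbox{and}\qquad Y_j=G_{j+1}-\theta G_j\,,
$$
so that $G_0=d$ and $G_1=H$. On the ring, \eqref{poincare} holds with
$C_P=1/(1-\tanh2\beta)$; see \cite[Section~15.3]{LP}. The products
$x_ix_{i+1}$ are i.i.d.\ signs with mean $\theta$, conditioned to have
product $1$. Therefore
\begin{equation}\label{ringcorr}
\E_\beta[x_0x_j]={\theta^j+\theta^{d-j}\over1+\theta^d}\,,\qquad
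\E_\beta[x_{R+j}\mid x_{Q_0}]
={\theta^jx_R+\theta^{d-R-j}x_0\over1+\theta^{d-R}x_0x_R}\,,
\end{equation}
for $0\le j\le d-R$. In particular, $m(\beta)=\theta$.

For the lower bound, take $\phi_1=x_0x_{R+1}$ and $\phi_2=x_0x_{R+2}$, with
$$
\mu=(\theta,\ \theta^{R+1},\ \theta^{R+2})\qquad\hbox{and}\qquad
\alpha={(0,\ -\theta,\ 1)\over\theta^{R+1}(1-\theta^2)}\,.
$$
Since $d\theta/d\beta=1-\theta^2$, we have $\alpha\cdot\mu'=1$. No term of
$Y_{R+1}$ involves two spins of $Q_0$. So replacing $x_{Q_0}$ by $\omega$
changes $Y_{R+1}$ by
$$
\sum_{l=0}^R(\omega_l-x_l)\,\big[(x_{l+R+2}-\theta x_{l+R+1})
+(x_{l-R-2}-\theta x_{l-R-1})\big]\,.
$$
By \eqref{ringcorr} and its mirror image, and since $R\le d/10$, each square
bracket has conditional mean $O(\theta^{d/2})$ given $x_{Q_0}$. Choose
$J_0\subset(\beta_-,\beta_+)$ on which $\theta\ge\theta_+-\eta/2$. Then the
hypotheses of Lemma~\ref{thermolemma} hold with $p=2$, $b=CR^3$ and
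$a=CR^3(\theta_+-\eta/2)^{-R}$. Hence $T$ is at least
$d\,(\theta_+-\eta/2)^{2R}$ divided by a polynomial in $R$. This is at least
$c\,d\,(\theta_+-\eta)^{2R}$.

For the upper bound, we use the closure of the equations for the pair
correlations, which goes back to Glauber \cite{glauber}. A Gibbs update flips
spin $i$ with probability
$$
q_i={1\over2}\Big[1-{\theta\over1+\theta^2}\,x_i(x_{i-1}+x_{i+1})\Big]\,.
$$
Take $\gamma=0$, and give this flip the bias $s_i=s_i^++s_i^-$, where
$$
s_i^\pm={1-\theta\over2}\sum_{j=1}^{R-1}\theta^j\,x_ix_{i\pm j}\,.
$$
This changes sign when $x_i$ flips, and $|s_i^\pm|\le1/2$. The flip rate is
the sum of the two terms $q_i({1\over2}+vs_i^\pm)\in[0,1]$, which depend only
on the spins in $Q_{i-1}$ and in $Q_{i-R+1}$ respectively. Each $Q_l$
receives two such terms. So the sampler has range $R$, and it is $1$-noisy.
Multiplying out,
$$
F=\sum_iq_is_i={1-\theta\over2(1+\theta^2)}\sum_{j=1}^{R-1}\theta^j
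\big[(1+\theta^2)G_j-\theta G_{j-1}-\theta G_{j+1}\big]\,.
$$
The square bracket equals $Y_{j-1}-\theta Y_j$, so the sum telescopes to
$\theta Y_0-\theta^RY_{R-1}$. Since $Y_0=H-\theta d$, the choice
$t=2(1+\theta^2)/[\theta(1-\theta)]$ gives
$$
H-tF\ =\ \theta d+\theta^{R-1}\,Y_{R-1}\,.
$$
Take $J'=J$ so that $\theta\le\theta_++\eta$ on $J$, and take $w$ uniform.
Changing one spin changes any $Y_j$ by at most $8$. So by \eqref{bdd},
\eqref{parts} and \eqref{ringcorr}, the bounds \eqref{moments} hold uniformly
in $R$, and $\Var_\beta(H-tF)\le C\,d\,(\theta_++\eta)^{2R}$. The function
$t$ does not depend on $R$, so Proposition~\ref{upperprop} gives the stated
upper bound.
\end{proof}

\end{document}
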